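# The Exact Limits of Higher-Order Synthetic Data: Insights from Spin Glass Theory

Claude

*Autonomous unpublished manuscript*

**Abstract.** A generator fitted to the mean and covariance of $\hat n$ real samples in dimension $p$ suffers a distribution shift described by the Marchenko–Pastur law. El Firdoussi et al. (2024) based a theory of synthetic data on this fact and asked how higher-order statistics fit in. We answer this for the generator, at every even order $k\ge4$. Among all generators that do not imitate training samples, we find the exact limiting trade-off between fidelity to the empirical moments and divergence from the real distribution. It is the Legendre transform of the free energy of the spherical $k$-spin glass. Unlike at order two, the classical low-dimensional formula for the shift stays exact up to a first phase transition. The shift then grows faster and diverges at $\hat n\sim p^{k-1}/(k!E_\star^2)$, where $E_\star$ is the ground-state energy. With fewer samples, every faithful generator memorizes.

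## 1 Introduction

Synthetic data is expected to reproduce the statistics of a real dataset, to look like real data, and to be new. Any two of these demands are easy to meet approximately. The quality of a generator is a matter of how well it can meet all three.

El Firdoussi et al. (2024) studied the maximum likelihood Gaussian generator, which matches two empirical moments. Its quality depends on the single ratio $p/\hat n$ through the Marchenko–Pastur law. Two moments determine the training loss of a linear least-squares classifier, but a polynomial classifier of degree $k/2$ needs $k$ of them. Their paper leaves higher-order statistics as an open direction.

Random matrix theory does not reach this case. A moment tensor has no spectral theorem, the generator has no closed form, and it is unclear which tensors are the moments of a distribution that stays away from the training set. We show that the problem nevertheless has an explicit solution.

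**Summary of contributions.**

- We compute the smallest distribution shift at each level of fidelity, over all non-memorizing generators, with no restriction on architecture or computation (Theorem 4.2).
- We locate, with its exact constant, the sample size at which fidelity starts to force memorization (Corollary 4.3).
- Before the first transition, we prove that the maximum entropy generator is optimal and does not memorize (Theorem 4.4).
- The main tool replaces the spectral theorem. To leading order, the empirical Hermite tensor is proportional to an average of rank-one tensors built from its approximate eigenvectors at a *single* eigenvalue. This is false for matrices.

## 2 Related Work

Feng et al. (2024), El Firdoussi et al. (2024) and Yi et al. (2025) analyze verified synthetic data in Gaussian or linear models. Maillard and Goldt (2026) study memorization by Gaussian generators through the largest overlap with a training sample, and we use the same measure. Boedihardjo et al. (2022) match $k$-way marginals by reweighting fresh points, with sample sizes of order $p^k$.

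The smaller scale $p^{k-1}$ comes from counting parameters and appears in reconstruction attacks (Kasiviswanathan et al., 2010). Our subject is the exact behavior at that scale. Using a moment tensor as its own approximate dual certificate, as our lower bound does, is familiar from tensor decomposition (Ge and Ma, 2015; Kivva and Potechin, 2020).

The free energy and ground state of the spherical spin glass are due to Crisanti and Sommers (1992), Talagrand (2006) and Auffinger et al. (2013). We borrow the picture of bands around critical points from Subag (2023). Lemma C.2 is a smoothed version of the second moment computation of Subag (2017). We also use quiet planting (Achlioptas and Coja-Oghlan, 2008). The constant $\beta_c$ below is the tensor PCA detection threshold (Jagannath et al., 2020).

These works control the energy and volume of low-lying states. A generator must match order $p^k$ statistics at once, so we need the *barycenter* of those states, for a non-Gaussian field built from the data. This is the new step.

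## 3 Theoretical Setup

**Real data.** We observe $\hat n$ independent samples from one class, with law $\mathcal N(\mu,\Sigma)$ on $\mathbb R^p$. The vectors $y_ix_i$ of El Firdoussi et al. are the case $\Sigma=I_p$. We work in whitened coordinates, so the samples are $z_1,\dots,z_{\hat n}\sim P=\mathcal N(0,I_p)$. We write $\hat{\mathbb E}$ for the average over them.

**Generative model.** A generator is any probability measure $\nu$ on $\mathbb R^p$ with finite $k$-th moments. It may depend on the data in any way. Its *misfit* is

$$\mathcal L(\nu)=\frac1{\sqrt p}\sup\Big\{|\mathbb E_\nu f-\hat{\mathbb E}f| : f\text{ a polynomial},\ \deg f\le k,\ \mathrm{Var}_Pf\le1\Big\}.$$

The misfit vanishes exactly when all empirical moments up to order $k$ are matched.

**Synthetic data.** The similarity of a synthetic sample $z\sim\nu$ to the training set is $s(z)=\max_i|\cos(z,z_i)|$, with an arbitrary direction assigned to $z=0$. The *distribution shift* and the *memorization* of $\nu$ are

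$$\mathcal K(\nu)=\frac1p\mathrm{KL}(\nu\|P),\qquad \mathcal M(\nu)=\mathbb E_\nu\, s(z)^{k-2}.$$

We call $\nu$ *novel* if $s(z)\le\log p/\sqrt p$ almost surely under $\nu$. A fresh real sample satisfies this bound with probability tending to one.

**Objective.** We seek the limits of

$$\mathcal L^*=\inf_{\nu\text{ novel}}\mathcal L(\nu),\qquad \mathcal K^*(\delta)=\inf\{\mathcal K(\nu):\nu\text{ novel},\ \mathcal L(\nu)\le\delta\}.$$

## 4 Main Results

**Assumption 4.1 (Growth rate).** The order $k\ge4$ is even and fixed, and $p,\hat n\to\infty$ with

$$\frac{p^{k-1}}{k!\,\hat n}\to\hat\eta\in(0,\infty).$$

**Role of the assumption.** There are $D\sim p^k/k!$ moments and $p\hat n$ numbers in the dataset, and $\hat\eta$ is their ratio. The real law itself has misfit $\mathcal L(P)\to\sqrt{\hat\eta}$. A misfit $o(1)$ therefore means fitting all but a vanishing fraction of the sampling noise.

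We need a few scalar quantities. Let

$$\beta_c^2=\min_{0<t<1}\frac{-t-\log(1-t)}{t^k},$$

let $q_c$ be the minimizer, and set

$$w=1-q_c,\qquad E_\star=\frac{1+(k-1)w}{\sqrt{kw}},\qquad \xi_{\beta,q}(t)=\beta^2\sum_{j=2}^k\binom kj q^{k-j}(1-q)^jt^j .$$

For $q\in[q_c,1)$ define $\beta_q>0$ by $k\beta_q^2q^{k-2}(1-q)^2=w$, and write $\xi_q=\xi_{\beta_q,q}$.

Let $W$ be the centered Gaussian field on the unit sphere with covariance $(u\cdot u')^k$. We use two known facts. First, $\max W/\sqrt p\to E_\star$ in probability and in mean (Auffinger et al., 2013, Theorem 2.12). Second, with $du$ the uniform probability measure, $F(\beta)=\lim p^{-1}\mathbb E\log\int e^{\beta\sqrt pW}du$ equals $\beta^2/2$ for $\beta\le\beta_c$, and

$$F(\beta_q)=\beta_qq^{k/2}E_\star+\tfrac12\log(1-q)+\tfrac12\xi_q(1)\tag{1}$$

(Talagrand, 2006). These explicit forms are given by Subag (2023).

Define $I(e)=\sup_{\beta\ge0}\{\beta e-F(\beta)\}$. By Lemma A.1, it is given on $[0,E_\star)$ by

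$$I(e)=\frac{e^2}2\quad(e\le\beta_c),\qquad I\Big(q^{k/2}E_\star+\frac{\xi_q(1)}{\beta_q}\Big)=\frac{\xi_q(1)-\log(1-q)}2\quad(q_c\le q<1).\tag{2}$$

In particular, $I(e)\to\infty$ as $e\uparrow E_\star$.

### 4.1 Arbitrary Generators: The Exact Trade-off

**Theorem 4.2 (Optimal generator quality).** Under Assumption 4.1, in probability,

$$\mathcal L^*\to(\sqrt{\hat\eta}-E_\star)_+ .$$

For every fixed $\delta>(\sqrt{\hat\eta}-E_\star)_+$, in probability,

$$\mathcal K^*(\delta)\to I\big((\sqrt{\hat\eta}-\delta)_+\big).$$

Letting $\delta\downarrow0$ gives three phases. For $k=4$, $\beta_c^2\approx1.976$ and $E_\star^2\approx3.219$.

| Regime | Sample size for $k=4$ | Least shift of a faithful novel generator |
|---|---|---|
| $\hat\eta\le\beta_c^2$ | above $p^3/47.4$ | exactly $\hat\eta/2$ |
| $\beta_c^2<\hat\eta<E_\star^2$ | between $p^3/77.2$ and $p^3/47.4$ | $I(\sqrt{\hat\eta})$, given by (2) |
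| $\hat\eta>E_\star^2$ | below $p^3/77.2$ | no such generator exists |

In the first phase the total divergence is $(1+o(1))D/(2\hat n)$. This is the classical formula for $D$ parameters and $\hat n\gg D$ samples, although here $\hat n\ll D$. Order two has no such phase. With $c=p/\hat n<1$, the Marchenko–Pastur law gives the Gaussian generator a shift $\frac12+\frac{1-c}{2c}\log(1-c)=\frac c4+\frac{c^2}{12}+\cdots$, which always exceeds the classical value $c/4$.

**Corollary 4.3 (Memorization threshold).** If $\hat\eta<E_\star^2$, there are novel generators with $\mathcal L\to0$ and $\mathcal K\to I(\sqrt{\hat\eta})$ in probability. For any $\hat\eta$ and $\epsilon>0$, with probability tending to one, *every* generator satisfies

$$\mathcal L(\nu)+\sqrt{\hat\eta}\,\mathcal M(\nu)\ge\sqrt{\hat\eta}-E_\star-\epsilon .$$

Beyond the threshold, a faithful generator thus has $\mathcal M\ge1-E_\star/\sqrt{\hat\eta}-o(1)$. A positive fraction of its outputs have non-vanishing overlap with a training sample. For large $\hat\eta$, almost all are near copies up to sign.

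### 4.2 Maximum Entropy: Training without a Novelty Constraint

The order-$k$ analogue of the Gaussian generator minimizes $\mathcal K$ subject only to $\mathcal L\le\delta$. This is the maximum entropy form of penalized maximum likelihood with a polynomial energy (Dudík et al., 2007).

**Theorem 4.4 (Maximum entropy generator).** Let $\hat\eta<\beta_c^2$ and $0<\delta<\sqrt{\hat\eta}$. Let $\nu$ minimize $\mathcal K$, up to $o(1)$, among all generators with $\mathcal L\le\delta$. Then, in probability,

$$\mathcal K(\nu)\to\tfrac12(\sqrt{\hat\eta}-\delta)^2,\qquad\mathcal M(\nu)\to0 .$$

**Non-Gaussian real data.** All three results extend to $P=P_0\otimes\mathcal N(0,I_{p-d})$, with $s$ computed on the Gaussian coordinates. Here $d$ is fixed and $P_0$ is any density with $2k$ moments. This includes finite Gaussian mixtures with a common covariance.

Indeed, marginalizing cannot increase the unnormalized misfit or divergence, which gives the lower bounds. For the upper bounds use $P_0\otimes\nu$. The $O(p^{k-1})$ additional orthonormal polynomials have mean zero under it. Their squared empirical means sum to $O(1)$ in expectation, so they add $o(1)$ to $\mathcal L$.

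## 5 Conclusion and Limitations

Above order two, generator quality is still governed by one ratio, with the spin glass free energy in place of the Marchenko–Pastur law.

Our generators match moments up to a vanishing fraction of the sampling noise, not exactly, and we give no efficient sampler for them. We expect the maximum entropy generator with small $\delta$ to memorize as soon as $\hat\eta>\beta_c^2$, before this becomes necessary, but we do not prove it. Odd orders and discrete data are not treated, and we report no experiments.

# Appendix

## A Useful Lemmas

**Notation.** Write $n=\hat n$, $X=(z_i)_{i\le n}$ and $\theta=\sqrt{p/n}\asymp p^{1-k/2}$. The symbol $\tilde O$ hides powers of $\log p$. A quantity is *negligible* if it is $O(p^{-A})$ for every $A$. "W.o.p." means outside an event of negligible probability, and "w.h.p." means with probability tending to one.

Let $h_j$ and $h_\alpha$ be the orthonormal Hermite polynomials in one and several variables. If $a,a'$ are jointly Gaussian standard vectors with cross-covariance $R$, and $g$ has no Hermite component of degree below $j$, then

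$$|\mathbb Ef(a)g(a')|\le\|R\|^j\|f\|_2\|g\|_2.\tag{3}$$

For a centered polynomial $f$ in one or two variables, define $f^\circ$ by multiplying by a smooth cutoff and recentering. The cutoff equals $1$ on $\{|a|\le\log p\}$ and $0$ on $\{|a|\ge2\log p\}$. Then $f^\circ$ and its derivatives are uniformly $\tilde O(1)$, and they differ negligibly from those of $f$ in every Gaussian $L^s$. We omit these errors when computing moments.

### A.1 General lemmas

Call $(\beta,q)$ *admissible* if $\beta>0$, $0\le q<1$, and $\xi_{\beta,q}(t)+t+\log(1-t)<0$ on $(0,1)$.

**Lemma A.1.** We have $(k-1)w<1$, and (2) holds and covers $[0,E_\star)$. The pairs $(\beta,0)$ with $0<\beta<\beta_c$, and $(\beta_q,q)$ with $q\ge q_c$, are admissible.

*Proof.* The function $\beta_c^2t^k+t+\log(1-t)$ vanishes at $0$ and has a double zero at $q_c$. Its derivative has the sign of $k\beta_c^2t^{k-2}(1-t)-1$. By Rolle's theorem, $q_c$ is the larger root of this unimodal expression. Hence $q_c>\frac{k-2}{k-1}$, $\beta_{q_c}=\beta_c$, and

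$$\log w+q_c+\frac{q_c^2}{kw}=0.\tag{4}$$

At fixed $\beta$, the $q$-derivative of the right side of (1) is $\frac{\sqrt{kw}E_\star-1-(k-1)w}{2(1-q)}=0$. So $F'(\beta_q)=q^{k/2}E_\star+\xi_q(1)/\beta_q$. This equals $\beta_c$ at $q_c$ and tends to $E_\star$ as $q\to1$, which gives (2).

The first pairs are admissible by definition of $\beta_c$. For the second, the coefficient of $t^j$ in $\xi_q$ is $\frac wj\binom{k-1}{j-1}\big(\frac{1-q}q\big)^{j-2}$. It is less than $1/j$, because $\frac{1-q}q<\frac1{k-2}$ and $(k-1)w<1$. ∎

The next lemma follows the interpolation of Carmona and Hu (2006).

**Lemma A.2 (Universality).** Let $\zeta_1,\dots,\zeta_n$ be i.i.d. centered continuous fields on a compact set, with $|\zeta_i|\le B$. Let $V$ be a centered continuous Gaussian field whose covariance is uniformly within $\epsilon$ of theirs. For a finite measure $\mu$, put $\Psi=\log\int e^{\lambda n^{-1/2}\sum_i\zeta_i}d\mu$. Then w.o.p.

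$$\Big|\Psi-\mathbb E\log\int e^{\lambda V}d\mu\Big|\le\lambda^2\epsilon+C\lambda^3B^3n^{-1/2}+\lambda B\log p .$$

*Proof.* Interpolate with the field $\sqrt{t/n}\sum_i\zeta_i+\sqrt{1-t}\,V$, and let $\langle\cdot\rangle$ be the Gibbs average. For a covariance $c$, write $\bar c=\mathbb E\langle c(x,x)-c(x,x')\rangle$ with two replicas $x,x'$. Gaussian integration by parts shows that the expected log-integral has $t$-derivative

$$\frac\lambda{2\sqrt{tn}}\sum_i\mathbb E\langle\zeta_i\rangle-\frac{\lambda^2}2\bar c_V .$$

Taylor expansion in the $i$-th summand gives $\mathbb E\langle\zeta_i\rangle=\lambda\sqrt{t/n}\,\bar c_\zeta+O(\lambda^2tB^3/n)$. Integrating in $t$ gives the first two error terms. McDiarmid's inequality gives the third. ∎

The next lemma is Guerra's bound at fixed overlap, as in El Alaoui and Krzakala (2018).

**Lemma A.3 (Band bound).** Let $(\beta,q)$ be admissible and $\xi=\xi_{\beta,q}$. Let $V$ be centered Gaussian with covariance $\xi(v\cdot v')$ on a sphere of dimension $p-O(1)$, and let $v_0$ be a unit vector. For $0\le\rho<1$,

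$$\limsup\frac1p\mathbb E\log\int_{|v\cdot v_0|\ge\rho}e^{\sqrt pV(v)+p\xi(|v\cdot v_0|)}dv\le\frac{\xi(1)}2-c(\rho),$$

where $c(0)=0$ and $c(\rho)>0$ for $\rho>0$.

*Proof.* Fix $x\in[\rho,1)$. Put $\lambda=\xi'(x)$, $b=\lambda x-\xi(x)\ge0$ and $\mathcal C=\{|v\cdot v_0|\ge x\}$. Since $k$ is even, $\xi$ is convex, so $\xi(t)+b\ge\lambda t$ on $[-1,1]$. Kahane's convexity inequality gives, for a standard Gaussian vector $g$,

$$\mathbb E\log\int_{\mathcal C}e^{\sqrt pV}dv-\frac p2(\xi(1)+b)\le\mathbb E\log\int_{\mathcal C}e^{\sqrt{p\lambda}\,g\cdot v}dv-\frac{p\lambda}2 .$$

Bound $1_{\mathcal C}$ by $\sum_\pm e^{p\lambda(\pm v\cdot v_0-x)}$. The resulting linear forms have norm $p\sqrt{\lambda+\lambda^2}+o(p)$, and

$$\max_y\Big\{y\sqrt{\lambda+\lambda^2}+\tfrac12\log(1-y^2)\Big\}=\lambda-\tfrac12\log(1+\lambda).$$

With $t=\lambda/(1+\lambda)$, it follows that

$$\limsup\frac1p\mathbb E\log\int_{\mathcal C}e^{\sqrt pV}dv+\xi(x)-\frac{\xi(1)}2\le\frac{\lambda t-b+t+\log(1-t)}2\le\frac{\xi(t)+t+\log(1-t)}2 .$$

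The right side is continuous in $x\in[0,1]$ and negative for $x>0$. Cover $[\rho,1]$ by finitely many short intervals and use Gaussian concentration. ∎

### A.2 The empirical field

For a unit vector $u$, set

$$H(u)=n^{-1/2}\sum_ih_k(u\cdot z_i),\qquad H^\circ(u)=n^{-1/2}\sum_ih_k^\circ(u\cdot z_i),$$

and extend both by $H(z)=H(z/|z|)$. The field $H$ has the same covariance as $W$. Define also

$$T=\sum_{1\le|\alpha|\le k}(\hat{\mathbb E}h_\alpha)h_\alpha,\qquad\mathcal I(u)=\{i:|u\cdot z_i|>\log p\},\qquad Q(u)=\sum_{i\in\mathcal I(u)}\cos^k(u,z_i).$$

Norms of functions are taken in $L^2(P)$. Note that $\sqrt p\,\mathcal L(\nu)$ is the Euclidean distance between $(\mathbb E_\nu h_\alpha)_{1\le|\alpha|\le k}$ and the coefficient vector of $T$.

**Lemma A.4.** The following hold w.h.p.

1. $\|H\|=1+o(1)$ and $\|T-\sqrt{\hat\eta p}\,H\|=o(\sqrt p)$.
2. For each fixed $\beta$, $\frac1p\log\int e^{\beta\sqrt pH^\circ}du=F(\beta)+o(1)$. Also $\max|H^\circ|\le(E_\star+o(1))\sqrt p$.
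3. Uniformly in $u$, $\sum_{i\in\mathcal I(u)}\cos^2(u,z_i)\le1+o(1)$. Hence $Q\le s^{k-2}+o(1)$ and $|H-H^\circ|\le\sqrt{\hat\eta p}\,(Q+o(1))$.

*Proof.* (1) We have $\mathbb E\|H\|^2=1$ and $\mathbb E\|H\|^4=1+2\iint(u\cdot u')^{2k}+O(1/n)\to1$. Also $\mathbb E\|T\|^2\sim\hat\eta p$. By orthonormality, $\mathbb E\langle T,H\rangle=n^{-1/2}\mathbb E_Ph_k(|z|)\sim\sqrt{\hat\eta p}$. Expand the square.

(2) The first claim is Lemma A.2 with $\lambda=\beta\sqrt p$. For the second, $H^\circ$ has a polynomially bounded Lipschitz constant w.o.p., so it suffices to bound it on a net of size $e^{O(p\log p)}$. Apply Lemma A.2 to $\pm H^\circ$, with counting measure on the net and $\lambda=\sqrt p\log^2p$, and divide by $\lambda$.

(3) The Gaussian operator norm bound and a union bound give $\|(z_i)_{i\in\mathcal I}\|_{\rm op}\le\sqrt p+3\sqrt{|\mathcal I|\log n}$ for all $\mathcal I$, w.h.p. For $\mathcal I=\mathcal I(u)$ the left side is at least $\sqrt{|\mathcal I|}\log p$. So $|\mathcal I|=O(p/\log^2p)$, and the norm is at most $(1+o(1))\sqrt p$. Conclude using $|z_i|^2=(1+o(1))p$ and $|h_k(a)|\le(1+o(1))a^k/\sqrt{k!}$ for $|a|>\log p$. ∎

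## B Lower Bounds for All Generators

All estimates in this section hold w.h.p., uniformly over generators with bounded misfit.

Put $x=|z|^2/p$. The polynomial $f=(x-1)^2(1+x)^{k/2-2}$ has degree $k$ and norm $O(1/p)$. Since $\|T\|=O(\sqrt p)$, bounded misfit gives $\mathbb E_\nu f=O(p^{-1/2})$. As $|x^{k/2}-1|\le\epsilon+C_\epsilon f$ for every $\epsilon>0$, we get $\mathbb E_\nu|x^{k/2}-1|=o(1)$.

The function $\bar H=x^{k/2}H$ is a polynomial of degree $k$, and $\|\bar H-H\|=o(1)$. By Lemma A.4(1),

$$\hat{\mathbb E}\bar H=\mathbb E_P\bar H+\langle T,\bar H\rangle=(\sqrt{\hat\eta}+o(1))\sqrt p .$$

Since $\max|H|=O(\sqrt p)$, we also have $\mathbb E_\nu\bar H=\mathbb E_\nu H+o(\sqrt p)$. Using $\bar H$ as a test function in $\mathcal L$, and then Lemma A.4(3), gives

$$p^{-1/2}\,\mathbb E_\nu H^\circ\ge\sqrt{\hat\eta}\,(1-\mathbb E_\nu Q)-\mathcal L(\nu)-o(1).\tag{5}$$

The left side is at most $E_\star+o(1)$, and $\mathbb E_\nu Q\le\mathcal M(\nu)+o(1)$. This proves the inequality of Corollary 4.3, which is trivial when $\mathcal L>\sqrt{\hat\eta}$. It also proves the lower bound on $\mathcal L^*$.

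The Gibbs variational inequality and Lemma A.4(2) give

$$\mathcal K(\nu)\ge\beta p^{-1/2}\mathbb E_\nu H^\circ-F(\beta)-o(1).$$

For novel $\nu$ with $\mathcal L\le\delta$, insert (5) and optimize over $\beta$. This is the lower bound on $\mathcal K^*(\delta)$.

## C Construction of Optimal Generators

**Proposition C.1.** Let $(\beta,q)$ be admissible, $\xi=\xi_{\beta,q}$, $0<E<E_\star$, and $e=q^{k/2}E+\xi(1)/\beta$. Then w.h.p. there is a novel generator with

$$\mathcal L=|\sqrt{\hat\eta}-e|+o(1),\qquad\mathcal K\le\tfrac12\xi(1)-\tfrac12\log(1-q)+o(1).$$

By Lemma A.1, letting $E\uparrow E_\star$, every pair $(|\sqrt{\hat\eta}-e|,I(e))$ with $0<e<E_\star$ is then achieved to any accuracy. Since $I$ is continuous on $[0,E_\star)$, this completes Theorem 4.2. A diagonal argument completes Corollary 4.3. The rest of this appendix proves the proposition.

### C.1 The planted model

Let $U=(m,v)$ be an orthonormal pair, let $dU$ be Haar probability measure, and put $a_i=U^\top z_i$. Write $\xi(t)=\sum_{j\ge2}c_j^2t^j$ with $c_j\ge0$, and define

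$$\psi_1(a)=\Big(\sum_{j\ge2}c_jh_{k-j}(a^{(1)})h_j(a^{(2)})\Big)^\circ,\qquad\psi(a)=Eh_k^\circ(a^{(1)})+\psi_1(a),\qquad\chi=h_{k-1}^\circ,$$

$$G_m=n^{-1/2}\sum_i\chi(m\cdot z_i)z_i,\qquad\varsigma_{mm'}=\frac1n\sum_i\chi(m\cdot z_i)\chi(m'\cdot z_i),\qquad\varsigma_m=\varsigma_{mm}.$$

Let $\Pi_U$ and $\Pi_m$ project onto the orthogonal complements of $U$ and $m$. For a large constant $\tau$, chosen in Lemma C.2, put

$$L_U=\prod_i\big(1+\theta\psi(a_i)\big)\,(1+\tau\varsigma_m)^{\frac{p-2}2}e^{-\frac\tau2|\Pi_UG_m|^2},$$

$$L_m=\prod_i\big(1+\theta Eh_k^\circ(m\cdot z_i)\big)\,(1+\tau\varsigma_m)^{\frac{p-1}2}e^{-\frac\tau2|\Pi_mG_m|^2}.$$

Both are probability densities with respect to the law $\mathbb P$ of $X$. They make $m$ an approximate critical point of $H$ at height $E\sqrt p$.

Under $\mathbb P_U=L_U\mathbb P$, the $a_i$ are i.i.d. with Gaussian density tilted by $1+\theta\psi$. Given them, the other $p-2$ columns of $X$ are independent Gaussian vectors with precision $I_n+\tau\boldsymbol\chi\boldsymbol\chi^\top$, where $\boldsymbol\chi=n^{-1/2}(\chi(m\cdot z_i))_i$.

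Let $\mathbb Q$ be the joint law of a uniform $U$ and $X\sim\mathbb P_U$. Put $Z=\int L_UdU$ and $\bar L_m=\int L_{(m,v)}dv$.

**The generator.** Draw $U$ from the posterior $L_UdU/Z$, and output

$$z=\varrho\,\big(tm+\sqrt{1-t^2}\,v\big).$$

Here $\varrho$ is the norm of an independent standard Gaussian vector in $\mathbb R^p$. The variable $t$ is an independent coordinate of a uniform unit vector, conditioned to lie in $[\sqrt q,\sqrt q+1/p]$.

We will use the following Gaussian integral over one column $y$ of $X$:

$$\mathbb Ee^{-\frac\tau2[(\boldsymbol\chi\cdot y)^2+(\boldsymbol\chi'\cdot y)^2]}=\big[(1+\tau\varsigma_m)(1+\tau\varsigma_{m'})(1-\omega^2)\big]^{-1/2},\quad\omega^2=\frac{\tau^2\varsigma_{mm'}^2}{(1+\tau\varsigma_m)(1+\tau\varsigma_{m'})}.\tag{6}$$

### C.2 Large overlaps

Let $A_m$ be the event $|H^\circ(m)-E\sqrt p|\le p^{1/4}$.

**Lemma C.2.** There is $\tau$ such that, for every $\rho>0$, some $c>0$ and all large $p$,

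$$\iint_{|m\cdot m'|\ge\rho}\mathbb E\big[L_mL_{m'}1_{A_m\cap A_{m'}}\big]\,dm\,dm'\le e^{-cp}.$$

*Proof.* Write $R=m\cdot m'$, $l=k-1$ and $\sigma=1/\tau$.

*The exponent.* On $A_m$ we have $L_m\le e^{\tilde O(p)}$. By Hoeffding's inequality, $\varsigma_m$, $\varsigma_{mm'}$ and the empirical mean of $h_k^\circ(m\cdot z)^2$ are within $p^{-1/2}$ of $1$, $R^l$ and $1$, except with probability $e^{-p^2/\tilde O(1)}$. The same holds for $m'$. We discard the exceptional event. The product over $i$ in $L_m$ is then $e^{pE^2/2+o(p)}$ on $A_m$. By (6), the expectation is at most

$$e^{pE^2+o(p)}\Big(1-\frac{R^{2l}}{(1+\sigma)^2}\Big)^{-p/2}\,\mathbb E\big[1_{A_m\cap A_{m'}}e^{-\tau(S^2+S'^2)/2}\big].$$

Here $S=n^{-1/2}\sum_i\chi(m\cdot z_i)b_i$ with $b_i=(m'-Rm)\cdot z_i/\sqrt{1-R^2}$, and $S'$ is defined symmetrically.

The four variables $H^\circ(m),H^\circ(m'),S,S'$ have unit variance, and $H^\circ(m)$ is uncorrelated with $S$. Gaussian integration by parts gives

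$$\mathbb EH^\circ(m)H^\circ(m')=R^k,\qquad\mathbb ESH^\circ(m')=\sqrt{k(1-R^2)}\,R^l=:\gamma_1,\qquad\mathbb ESS'=lR^{k-2}-kR^k=:\gamma_2 .$$

Use $1_{A_m}\le e^{\lambda\sqrt p(H^\circ(m)-E\sqrt p)+o(p)}$ and $e^{-\tau S^2/2}\le e^{\zeta\sqrt pS+p\sigma\zeta^2/2}$. Expand the one-sample moment generating function to second order, with error $\tilde O(\theta^3)$. The last expectation then has exponent at most

$$-2\lambda E+\lambda^2(1+R^k)+2\lambda\zeta\gamma_1+\zeta^2(1+\sigma+\gamma_2).$$

The minimizing $\lambda,\zeta$ are bounded uniformly in $R$. Including the density of $R$, the total exponent is

$$\Phi_\sigma(R)=\frac12\log\frac{1-R^2}{1-R^{2l}/(1+\sigma)^2}+E^2g_\sigma(R),$$

$$g_\sigma(R)=\frac{R^k-R^{2l}+\sigma R^k}{1-R^{2l}+lR^{k-2}(1-R^2)+\sigma(1+R^k)} .$$

This is even in $R$. It remains to show $\Phi_\sigma(R)\le-cR^2$ on $[0,1)$ for small $\sigma$.

*Near $R=1$.* Put $x=\sigma/(l(1-R))$. As $R\to1$ and $\sigma\to0$, uniformly in $x$,

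$$\Phi_\sigma(R)=\phi_E(x)+o(1),\qquad\phi_E(x)=-\frac12\log\big(l(1+x)\big)+\frac{E^2}2\Big(1-\frac k{l(2+x)}\Big).$$

The derivative of $\phi_{E_\star}$ is positive exactly when $lw<1+x<1/(lw)$. Its maximum on $x\ge0$ is therefore at $1+x=1/(lw)$. The value there is half the left side of (4), which is zero. Hence

$$\phi_E(x)\le-(E_\star^2-E^2)\frac{l-1}{4l}<0\qquad(x\ge0).$$

This settles a fixed neighborhood of $R=1$ for all small $\sigma$. At $x=0$ it also gives $E^2\frac{l-1}{4l}<\frac12\log l$.

*Away from $R=1$.* Let $A=\sum_{j=0}^{l-1}R^{2j}\in[1,l]$ and $y=R^{l-1}$. By AM–GM, $y\le A/l$. Then

$$g_0=\frac{y(A-1)}{(1+y)(A+ly)}\le\frac{A-1}{2(A+l)}\le\frac{l-1}{4l}\cdot\frac{\log A}{\log l}.$$

The first inequality holds because the expression increases in $y$ up to $\sqrt{A/l}$. In the second, the two sides agree at $A=1$ and $A=l$. The derivative of their difference has the sign of $(A+l)^2/A-\text{const}$, which is decreasing, so the difference is nonnegative.

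Thus $\Phi_0\le-c\log A\le-c'R^2$. Outside the neighborhood of $1$ we have $\Phi_\sigma\le\Phi_0+C\sigma R^k$. Take $\sigma$ small. ∎

Put $K_m(v)=n^{-1/2}\sum_i\psi_1(a_i)$. Call $U$ *typical* if $A_m$ holds and

$$|K_m(v)-\sqrt p\,\xi(1)|\le p^{1/4},\qquad|\log(L_U/L_m)-p\,\xi(1)/2|\le p^{3/4}.$$

Under $\mathbb P_U$, the pair $U$ is typical w.o.p. The first two conditions follow from Hoeffding's inequality. For the third, $\log(L_U/L_m)$ is a sum of i.i.d. terms of size $\tilde O(\theta)$ and mean $\frac12\theta^2\xi(1)+\tilde O(\theta^3)$, plus $\frac\tau2(G_m\cdot v)^2+\tilde O(1)$. The variable $G_m\cdot v$ is subgaussian at scale $\tilde O(1)$, with negligible mean because $\psi$ has no $j=1$ term. The same decomposition gives

$$\mathbb E_{\mathbb Q}\big|\log(L_U/L_m)-p\,\xi(1)/2\big|=o(p).\tag{7}$$

**Lemma C.3.** Let $(U,X)\sim\mathbb Q$, and let $U'$ be a further posterior sample given $X$. For every $\rho>0$, $\|U^\top U'\|\le\rho$ w.o.p.

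*Proof. Step 1: resampling $v$.* We can realize $\mathbb P_U$ as

$$z_i=z_i^0-c_0\,n^{-1/2}\chi(m\cdot z_i^0)\,\Pi_UG_m^0 .$$

Here the $z_i^0$ are i.i.d. with density $1+\theta\psi(U^\top z)$ relative to $P$, the superscript $0$ marks quantities computed from them, and $c_0=(1-(1+\tau\varsigma_m)^{-1/2})/\varsigma_m\le\tau$.

W.o.p. $|\Pi_UG_m^0|=O(\sqrt p)$. Taylor expansion then gives, for all unit $v'\perp m$,

$$|K_m(v')-K_m^0(v')|\le C\sqrt p\,\Big|\frac1n\sum_i\chi(m\cdot z_i^0)\,\partial_2\psi_1(m\cdot z_i^0,v'\cdot z_i^0)\Big|+\tilde O(\theta\sqrt p).$$

The average has mean $\tilde O(\theta)$, again because there is no $j=1$ term. Since $n\gtrsim p^3$, Hoeffding's inequality and a net make it $o(1)$ uniformly in $v'$, w.o.p.

The field $K_m^0$ has mean $\sqrt p\,\xi(v\cdot v')\le\sqrt p\,\xi(|v\cdot v'|)$ and covariance $\xi(v'\cdot v'')+\tilde O(\theta)$. For typical $(m,v')$ we have $L_{(m,v')}/L_m=e^{\sqrt pK_m(v')-p\xi(1)/2+o(p)}$. Lemmas A.2 and A.3 therefore give, w.o.p., for fixed $\rho\ge0$ and $\epsilon>0$,

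$$\int_{|v\cdot v'|\ge\rho,\ (m,v')\text{ typical}}L_{(m,v')}\,dv'\le e^{(\epsilon-c(\rho))p}L_m.\tag{8}$$

Since $\mathbb E_{\mathbb Q}[L_m/\bar L_m]=1$, we have $\bar L_m\ge e^{-\epsilon p}L_m$ w.o.p. Draw $v'$ from the posterior given $(m,X)$. Then $(m,v',X)$ has law $\mathbb Q$, so it is typical w.o.p. By (8), $|v\cdot v'|<\rho$ w.o.p. for every $\rho>0$.

*Step 2: resampling $m$.* The triple $(X,U,U')$ has density $L_UL_{U'}/Z$. W.o.p. both pairs are typical, both $m$ and $m'$ satisfy (8) with $\rho=0$, and $Z\ge e^{-\epsilon p}$. Integrate out $v$ and $v'$. Up to a negligible term, the probability that $|m\cdot m'|\ge\rho$ is at most $e^{3\epsilon p}$ times the integral in Lemma C.2. This is negligible for small $\epsilon$.

*Step 3: all four overlaps.* For a probability measure $\mu$ on the sphere and a unit vector $u$,

$$\mu(|u\cdot x|>\rho)^2\le2\rho^{-4}\mu^{\otimes2}(|x\cdot x'|>\rho^2/2).$$

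Indeed, two independent samples conditioned on $|u\cdot x|>\rho$ satisfy $\mathbb E(x\cdot x')^2=\|\mathbb Exx^\top\|_F^2\ge\rho^4$. Apply this to the posterior of $m$ given $X$ and to that of $v$ given $(m,X)$, with $u$ either column of $U'$. ∎

### C.3 Small overlaps

Let $M_U=1+\theta\sum_i\psi(a_i)$ be the linearization of $L_U$. For two pairs, put

$$R=U^\top U',\qquad r=\|R\|,\qquad r_0=\frac{\log p}{\sqrt p},\qquad C(R)=\mathbb E\psi(a)\psi(a')=O(r^k).$$

**Lemma C.4.** For $r\le1/2$, $\mathbb EL_UL_{U'}\le\tilde O(1)e^{Cpr^k}$. For $r\le r_0$, each of $\mathbb EL_UL_{U'}$, $\mathbb EL_UM_{U'}$ and $\mathbb EM_UM_{U'}$ equals $1+pC(R)+\tilde O(n^{-1/2})$.

*Proof.* The formula for $\mathbb EM_UM_{U'}$ is exact.

*The term $\mathbb EL_UL_{U'}$.* Let $b=(I-R^\top R)^{-1/2}(a'-R^\top a)$, a standard Gaussian vector independent of $a$. Define $b'$ symmetrically, and set

$$S=n^{-1/2}\sum_i\big(\chi(m\cdot z_i)b_i,\ \chi(m'\cdot z_i)b_i'\big)\in\mathbb R^4 .$$

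Under $\tilde{\mathbb E}$, let the $(a_i,a_i')$ be i.i.d. with law tilted by $(1+\theta\psi(a))(1+\theta\psi(a'))$. By (6),

$$\mathbb EL_UL_{U'}=(1+\theta^2C(R))^n\,\tilde{\mathbb E}\Big[(1+\tau\varsigma_m)(1+\tau\varsigma_{m'})(1-\omega^2)^{-\frac{p-4}2}e^{-\tau|S|^2/2}\Big].\tag{9}$$

Cauchy–Schwarz gives $\omega^2/(1-\omega^2)\le\tau^2\varsigma_{mm'}^2$. So the factor containing $\omega$ lies between $1$ and $e^{p\tau^2\varsigma_{mm'}^2/2}$. By (3), $\varsigma_{mm'}$ has mean $O(r^{k-1}+\theta^2)$, and it is subgaussian at scale $\tilde O(n^{-1/2})$. The factor therefore has mean at most $e^{Cpr^{2k-2}}(1+\tilde O(p/n))$. This proves the first claim.

Now let $r\le r_0$. Then $r^{k-2}$, $\sqrt p\,r^{k-1}$ and $pr^k$ are all $\tilde O(\theta)$, and $\theta^2=O(n^{-1/2})$. Put $\bar\varsigma=\mathbb E[\chi^2(1+\theta\psi)]$. At a cost $\tilde O(n^{-1/2})$ in (9), we may replace the $\omega$-factor by $1$, both $\varsigma_m$ and $\varsigma_{m'}$ by $\bar\varsigma$, and the first factor by $1+pC(R)$.

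To find the moments of $S$, write $b,b'$ as linear combinations of $a,a'$ and apply (3). Multiplication by a linear function lowers the Hermite degree by at most one. This gives:

- the mean of $S$ is $O(\sqrt p\,r^{k-1})=\tilde O(\theta)$;
- the two diagonal covariance blocks are $\bar\varsigma I_2+\tilde O(\theta^2)$;
- the off-diagonal block is $O(r^{k-2}+\theta)=\tilde O(\theta)$.

By the classical Lindeberg bound, replacing $S$ with a Gaussian vector of the same mean and covariance costs $\tilde O(n^{-1/2})$. The mean and the off-diagonal block enter the Gaussian integral only at second order. Thus

$$\tilde{\mathbb E}e^{-\tau|S|^2/2}=(1+\tau\bar\varsigma)^{-2}+\tilde O(n^{-1/2}),$$

and (9) gives the claim.

*The term $\mathbb EL_UM_{U'}$.* Under $\mathbb P_U$, given all the $a_j$, we have $b_i\sim\mathcal N(0,(1-\epsilon_i)I_2)$ with $\epsilon_i=\tilde O(1/n)$. The derivative in $\epsilon_i$ of the conditional mean of $\psi(a_i')$ is the conditional mean of $-\frac12\mathrm{tr}[(I-R^\top R)\nabla^2\psi(a_i')]$. This is negligible at $R=0$ and $\epsilon_i=0$, because $k>2$. By smoothness it is $\tilde O(r_0)(1+|a_i|)$ throughout. Hence

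$$\mathbb E_{\mathbb P_U}\psi(a_i')=\theta C(R)+\tilde O(r_0/n).$$

Multiply by $n\theta$ and use $\theta r_0=\tilde O(n^{-1/2})$. ∎

### C.4 Proof of Proposition C.1

**Removing large overlaps.** Haar pairs satisfy $\Pr(r>x)\le Ce^{-cpx^2}$. By Lemma C.4, for a small fixed $\rho$, the region $r_0<r\le\rho$ contributes negligibly to $\mathbb E\iint L_UL_{U'}$.

Let $N=\iint_{r>\rho}L_UL_{U'}$. Lemma C.3 says that $\epsilon^2:=\mathbb E[N/Z]$ is negligible. Put $\Omega=\{N\le\epsilon Z^2\}$. By Markov's inequality and rotation invariance, $\mathbb P_U(\Omega^c)=\mathbb Q(\Omega^c)\le\epsilon$. On $\Omega$ we have $N\le2\epsilon\iint_{r\le\rho}L_UL_{U'}$, so $\mathbb E[N1_\Omega]$ is negligible.

Set $\Delta_U=1_\Omega L_U-M_U$, and note that $M_U$ is polynomially bounded. For any polynomially bounded kernel $\kappa(U,U')$, Lemma C.4 gives, up to a negligible term,

$$\mathbb E\iint\kappa\,\Delta_U\Delta_{U'}=\iint_{r\le r_0}\kappa\,\Big(\tilde O(n^{-1/2})-\mathbb E[1_{\Omega^c}L_UL_{U'}]\Big).\tag{10}$$

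For $\kappa=1$ the left side is nonnegative. Therefore

$$\iint_{r\le r_0}\mathbb E[1_{\Omega^c}L_UL_{U'}]=\tilde O(n^{-1/2}),\qquad\mathbb E\Big(\int\Delta_U\,dU\Big)^2=\tilde O(n^{-1/2}).\tag{11}$$

The integral $\int M_UdU$ has mean $1$ and variance $O(\theta)$. So $\Omega$ holds w.h.p. and $Z\to1$ in probability. In particular, the laws of $X$ under $\mathbb P$ and $\mathbb Q$ are $o(1)$ apart in total variation.

**Misfit.** Let $\mathbf h_U$ be the conditional mean of $(h_\alpha(z))_{1\le|\alpha|\le k}$ given $U$, and take $\kappa=\mathbf h_U\cdot\mathbf h_{U'}$. Mehler's formula reads

$$\sum_\alpha y^{|\alpha|}h_\alpha(z)h_\alpha(z')=(1-y^2)^{-p/2}\exp\frac{2y\,z\cdot z'-y^2(|z|^2+|z'|^2)}{2(1-y^2)} .$$

When $r\le r_0$ and $|z|,|z'|\le2\sqrt p$, this is bounded on the circle $|y|=1/(\sqrt p\log p)$. Larger radii contribute negligibly. Cauchy's estimate gives $\kappa=\tilde O(p^{k/2})$ for $r\le r_0$. By (10) and (11),

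$$\mathbb E\Big|\int\Delta_U\mathbf h_U\,dU\Big|^2=\tilde O(p^{k/2}n^{-1/2})=\tilde O(\sqrt p)=o(p).\tag{12}$$

It remains to compute $\int M_U\mathbf h_U\,dU$. Condition on $t$, and rotate $U$ within its plane to $(u,u_\perp)$, where $u=tm+\sqrt{1-t^2}\,v$. In these coordinates,

$$\psi(a_i)=\sum_jd_jh_{k-j}(u\cdot z_i)h_j(u_\perp\cdot z_i).$$

The addition formula $h_k(\sqrt qx+\sqrt{1-q}\,y)=\sum_j\big[\binom kjq^{k-j}(1-q)^j\big]^{1/2}h_{k-j}(x)h_j(y)$ gives $d_0=e+O(1/p)$.

Averaging $M_U$ over $u_\perp$ gives $1+d_0\sqrt pH(u)$ plus a remainder. The remainder has mean square $p\sum_{j\ge1}d_j^2\,\mathbb E(u_\perp\cdot u_\perp')^j=O(1)$, where $u_\perp,u_\perp'$ are independent and uniform in $u^\perp$. Since $\varrho u\sim P$ for uniform $u$, the vector $\int M_U\mathbf h_U\,dU$ lists the Hermite coefficients of this function.

By Lemma A.4(1), (12) and $Z\to1$, the generator's Hermite moments are within $o(\sqrt p)$ of the coefficients of $(e/\sqrt{\hat\eta})\,T$. Hence $\mathcal L=|\sqrt{\hat\eta}-e|+o(1)$.

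**Distribution shift.** The band $\{u:\sqrt q\le u\cdot m\le\sqrt q+1/p\}$ has measure $(1-q)^{p/2}e^{o(p)}$. Conditioning on $m$ and using convexity of the divergence,

$$\mathrm{KL}(\nu\|P)\le-\frac p2\log(1-q)+\int\log\frac{L_U}{\bar L_m}\,\frac{L_U\,dU}Z+o(p).$$

We have $\mathbb E_{\mathbb Q}\log_+(L_m/\bar L_m)\le1$. With (7) and Markov's inequality, the integral is at most $p\,\xi(1)/2+o(p)$ w.h.p. under $\mathbb Q$, and hence under $\mathbb P$.

**Novelty.** Under $\mathbb Q$, w.o.p. $\max_i|a_i|\le\frac12\log p$. Also $|\cos(z,z_i)|\le|a_i|/|z_i|$, and $\min_i|z_i|\ge\sqrt p/2$ w.h.p. So w.h.p. the set $\{s>\log p/\sqrt p\}$ has negligible $\nu$-mass. Condition $\nu$ on its complement $B$. This changes the moments negligibly, by Cauchy–Schwarz. The new divergence is at most $(\mathrm{KL}(\nu\|P)+\log2)/\nu(B)$. ∎

## D Analysis of the Maximum Entropy Generator

We prove Theorem 4.4. Put $\beta=\sqrt{\hat\eta}-\delta$ and fix $\lambda\in(\sqrt{\hat\eta},\beta_c)$.

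**One spike.** Write $W(u)=\langle J,u^{\otimes k}\rangle$, where $J$ has independent standard Gaussian entries, and let $u_0$ be a uniform unit vector. The divergence of the law of $J+\lambda\sqrt p\,u_0^{\otimes k}$ from that of $J$ is

$$\mathbb E\log\int e^{\lambda\sqrt pW(u)+p\lambda^2(u\cdot u_0)^k}du-\frac{p\lambda^2}2=o(p),$$

by Lemma A.3. The log-partition function at $\beta$ is $\beta\sqrt p$-Lipschitz in $J$. By the Gaussian transportation inequality, its means under the two laws differ by $o(p)$. Rotation invariance then gives, for every fixed $u_0$,

$$\mathbb E\log\int e^{\beta\sqrt pW(u)+\beta\lambda p(u\cdot u_0)^k}du\le\frac{p\beta^2}2+o(p).\tag{13}$$

**All training samples.** Fix $\epsilon>0$. By Lemma A.4(3), for each $u$ at most $2/\epsilon^2$ indices have $|\cos(u,z_i)|>\epsilon$. The others contribute at most $2\epsilon^{k-2}$ to $Q(u)$. The training directions are pairwise nearly orthogonal w.h.p. Hence $Q(u)\le(u\cdot u_0)^k+C\epsilon$ for some $u_0$ in an $\epsilon$-net of the unit sphere of the span of those samples. If there are none, any fixed $u_0$ will do.

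There are polynomially many such $u_0$, and each depends on boundedly many samples. Replacing these samples in $H^\circ$ by independent copies changes it by $o(1)$ and makes it independent of $u_0$. Lemma A.2, (13) and a union bound give, w.h.p. and after letting $\epsilon\to0$,

$$\frac1p\log\int e^{\beta\sqrt pH^\circ+\beta\lambda pQ}du\le\frac{\beta^2}2+o(1).$$

**Conclusion.** By the Gibbs variational inequality and (5), every generator with $\mathcal L\le\delta$ satisfies

$$\mathcal K(\nu)\ge\frac{\beta^2}2+\beta(\lambda-\sqrt{\hat\eta})\,\mathbb E_\nu Q-o(1).$$

Theorem 4.2 shows that the value $\beta^2/2+o(1)$ is attained. Any near-minimizer therefore has $\mathcal K\to\beta^2/2$ and $\mathbb E_\nu Q\to0$. Since $s^k\le Q+o(1)$, it also has $\mathcal M\to0$. ∎
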